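# Masked Autoencoders Identify Deep Latent Hierarchies at a Critical Masking Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked autoencoders (MAE) learn their most abstract features at intermediate masking ratios. We explain this behavior for the plain least-squares objective, with no assumption on the architecture. For any two data distributions, we show that the loss at a fixed ratio separates them, up to polynomial factors, exactly when their visible difference fluctuates from mask to mask. We then prove that the Random Hierarchy Model has a sharp critical masking ratio in the large-vocabulary limit, and we characterize that ratio by an explicit recursion. The critical ratio governs identifiability. On an arbitrarily narrow fixed window around it, every predictor with inverse-polynomial excess loss reveals every latent level below the root. Outside the window, the same accuracy is reached by a predictor that knows only a vanishing fraction of the levels of a deep hierarchy. The best fixed ratio for the top level converges to the critical one. Finally, layerwise gradients of a masked-token loss learn the hierarchy from polynomially many samples, and the gradient for the upper levels comes almost entirely from the critical window.

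## 1 Introduction

A masked autoencoder [1] hides a random part of an image and regresses the hidden pixels on the visible ones. What it learns depends strongly on how much is hidden. Kong et al. [2] found that ratios of 10% and 90% both favor low-level features, while intermediate ratios favor semantic ones. They proposed to explain this with a hierarchical latent variable model, and raised the possibility that a self-supervised objective could identify the whole hierarchy.

Their theory leaves both questions open. It treats one fixed mask, and it assumes that each variable determines its parents. Its proof also requires the learner to match the joint distribution, whereas least squares only fits conditional means. The advantage of intermediate ratios is illustrated on an example graph.

We study random masks and the least-squares loss itself. Under light masking, a high-level variable is already determined by the visible pixels below it, so its relation to other variables does not help prediction. Under heavy masking, the visible pixels say nothing about it, so the relation again does not help. The loss rewards high-level structure only at the transition between these regimes. We locate this transition and prove that it carries enough signal to identify the entire hierarchy.

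**Contributions.**

- We give a distribution-free criterion for what least-squares MAE can distinguish at a fixed ratio (Theorem 1).
- We prove a sharp masking transition in the Random Hierarchy Model and determine its location (Theorem 2). To our knowledge, it had only been observed numerically [5].
- Our main result (Theorem 3) shows that near-optimal loss forces identification of the whole hierarchy when the masking ratios cover the critical value, and fails to when they avoid it.
- We show that the critical window also carries the gradient signal, and obtain a polynomial-time learner that uses only token targets (Theorem 4).

## 2 Theoretical Understanding

### 2.1 A Hierarchical Data-generating Process

An image is a vector $x\in[v]^n$ of pixels or tokens. Theorem 1 allows any distribution on such images. Theorems 2–4 concern the Random Hierarchy Model of Cagnetta et al. [3], a standard model of hierarchical data.

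**Assumption 1** (Random hierarchy). *Fix an integer $s\ge2$ and a real number $0<\alpha<s-1$. Put $\beta=s-1-\alpha$ and $m=\lceil v^\alpha\rceil$. The tables*
$$g_t:[v]\times[m]\to[v]^s,\qquad t=1,2,\dots,$$
*are independent, uniformly random injections, drawn once. An image is generated on the $s$-ary tree of height $L$. The root symbol is uniform on $[v]$. A node of height $t$ with symbol $z$ draws a fresh uniform $\varepsilon\in[m]$ and gives its children the symbols $g_t(z,\varepsilon)$. The $n=s^L$ leaves are the pixels.*

The children determine their parent jointly, but no single child is required to. Limits are taken as $v\to\infty$ with $s$ and $\alpha$ fixed. "With high probability" means with probability $1-o(1)$.

### 2.2 Masked Autoencoders

**Mask sampling.** At ratio $r\in(0,1)$, each pixel is masked independently with probability $r$. We write $S$ for the visible set and $y=(S,x_S)$ for the masked image. If $x\sim P$, the law of $y$ is $P_r$.

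**Prediction.** A predictor $f$ maps $y$ to a probability vector $f_i(y)\in\mathbb R^v$ for each $i\notin S$. It may be any composition of an encoder and a decoder. Its loss is $\frac1n\sum_{i\notin S}\|f_i(y)-e_{x_i}\|_2^2$, where $e_{x_i}$ is the one-hot target. Restricting to probability vectors is harmless, since projecting onto the simplex never increases the loss. The excess loss is
$$\mathcal E^P_r(f)=\frac1n\,\mathbb E\sum_{i\notin S}\big\|f_i(y)-P(x_i=\cdot\mid x_S)\big\|_2^2 .$$

**Identification.** For two distributions, define the gap
$$G_r(P,Q)=\min_f\big[\mathcal E_r^P(f)+\mathcal E_r^Q(f)\big].$$
If $G_r>2\delta$, no predictor is $\delta$-optimal for both. If $G_r\le\delta$, some predictor is.

### 2.3 Identifiability Theory

The affinity $B(S)=\sum_{x_S}\sqrt{P(x_S)Q(x_S)}$ measures how alike $P$ and $Q$ look through a mask. Let $b(r)$ and $\sigma^2(r)$ be its mean and variance over masks of ratio $r$.

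**Theorem 1** (Fluctuation criterion). *For all distributions $P,Q$ on $[v]^n$ and all $r\in(0,1)$,*
$$\frac{2r\,b'(r)^2}{vn^2}\le G_r(P,Q)\le\frac{4r\,b'(r)}{n},\tag{1}$$
$$\frac{2\sigma(r)^4}{vn^2}\le G_r(P,Q)\le\frac{4\sigma(r)}{\sqrt{(1-r)n}}.\tag{2}$$

Thus MAE misses a difference that is never visible, and also one that is always fully visible. Two model classes can be solved directly. In both, alphabets are finite, and $h^2$ is one minus the affinity of the two latent laws being compared.

**Corollary 1.**

*(a) (Invertible mechanisms.) Consider any DAG in which each variable is an injective function of its parents and its own independent noise, as in [2]. Let $P,Q$ differ only in the noise law of one latent variable with $N$ descendant pixels. Then $\sigma^2(r)=h^4r^N(1-r^N)$.*

*(b) (Threshold mechanisms.) Consider an $s$-ary tree of height $L$, and let $2\le\kappa\le s-1$. At each non-root internal node, allow any mechanism such that every $\kappa$ children determine the parent, while the law of any $\kappa-1$ children does not depend on the parent. Let $P,Q$ differ only in the joint law of the root's children. There is an $r^*\in(0,1)$, depending only on $s,\kappa$, such that*
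$$G_{r^*}=\Omega\big(h^8/(vn^2)\big),\qquad G_r\le \exp\big(-\Omega(n^{\log_s2})\big)\ \text{ for each fixed } r\ne r^*,$$
*as $L\to\infty$.*

In (a), $\sigma$ peaks at $r=2^{-1/N}$, which tends to $1$ for high-level variables. In (b), where a parent is encoded jointly by its children, the optimum stays in the interior.

Under Assumption 1, the visible pixels can leave a symbol partly determined. To track this, set $w=1$ at masked leaves and $w=0$ at visible leaves, and propagate upward by
$$w_{\rm parent}=\min\Big\{1,\ \max\Big\{0,\ \sum_{\rm children}w-\beta\Big\}\Big\}.\tag{3}$$
Informally, $v^w$ candidates remain for the symbol. Let $w_t$ be the value at height $t$ under a random mask.

Let $P_t^a$ be the law of the masked pixels and their mask below a node of height $t$ with symbol $a$; that is, the law of $y$ for this subtree. Put $\bar P_t=v^{-1}\sum_aP_t^a$. The node's *list* is $\Lambda(y)=\{a:P_t^a(y)>0\}$. Define
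$$p_t(a)=P_t^a\big(|\Lambda(y)|>1\big),\qquad \tau_t(a)=\|P_t^a-\bar P_t\|_1 .$$

**Theorem 2** (Critical ratio). *There is an $r^*=r^*(s,\alpha)\in(0,1)$ such that, as $t\to\infty$, $\Pr(w_t=0)\to1$ for $r<r^*$ and $\Pr(w_t=1)\to1$ for $r>r^*$.*

*There are also $c,C>0$, depending only on $s,\alpha$, with the following property. Fix $0<r_0<r^*<r_1<1$. With high probability over the tables, for all $t\ge C\log\log v$ and all $a\in[v]$,*
$$p_t(a)\le v^{-ct}\quad\text{if } r\le r_0,\qquad\qquad \tau_t(a)\le v^{-ct}\quad\text{if } r\ge r_1 .$$

For integer $\beta$, $r^*$ is the solution in $(0,1)$ of $\Pr(\mathrm{Bin}(s,r)>\beta)=r$. A quadtree with $m=v$ has $r^*=(1+\sqrt{13})/6\approx0.77$. For $s=2$ and $\alpha=0.6$, numerical iteration of (3) puts $r^*$ between $0.28$ and $0.30$. Simulations with $v=32$ and $m=8$ found about $0.3$ [5].

From now on, fix any such $r_0,r_1$, however close to $r^*$. Put $A=s^3+s^2+1$. A *probe* is an algorithm that knows the tree and the numerical parameters, may query a predictor, and receives $v^A$ fresh images masked at ratio $r_1$. It never sees their hidden pixels. It *identifies height $t$* if it outputs a function that sends every block of $s^t$ pixels generated by $g_t,\dots,g_1$ to its top symbol, up to one permutation of $[v]$. The root labels do not affect the law of the image, so the heights of interest are $1,\dots,L-1$.

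**Theorem 3** (Identifiability of the hierarchy). *Under Assumption 1, let $3\le L\le m^{1/4}$ and*
$$\delta=n^{-2}v^{-2A-2},\qquad \ell_0=C'\Big(\log\log v+\frac{L}{\log v}\Big),\qquad C'=\max\Big\{C,\frac{8\log s}{c}\Big\}.$$

*(a) (Critical masking identifies every level.) There is a probe running in time $\mathrm{poly}(n,v)$ such that the following holds with high probability over the tables. For every predictor $f$ with $\int_{r_0}^{r_1}\mathcal E_r^P(f)\,dr\le\delta$, the probe identifies all heights $1,\dots,L-1$ with high probability.*

*(b) (Other ratios do not.) Let $\ell_0\le\ell\le L-1$. There is a predictor $f^\ell$, depending only on $g_1,\dots,g_\ell$, such that with high probability*
$$\mathcal E_r^P(f^\ell)\le v^{-c\ell/2}\le\delta\qquad\text{for all } r\notin(r_0,r_1).$$
*Given $f^\ell$, any probe identifies any given height above $\ell$ with probability $o(1)$.*

*(c) (The best fixed ratio is critical.) Suppose $L-1\ge\ell_0$. Given $g_1,\dots,g_{L-1}$, let $V(r)=\min_f\mathbb E_{g_L}\mathcal E^P_r(f)$ be the cost of not knowing the top table. With high probability,*
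$$V(r)\ge \frac{r_0}{2vn^2}\ \text{ for some } r\in[r_0,r_1],\qquad V(r)\le v^{-c(L-1)/2}\ \text{ for all } r\notin(r_0,r_1).$$
*In particular, every maximizer of $V$ lies in $(r_0,r_1)$.*

The proofs are in Appendices A–C.

**Assumption interpretation.** The predictor need not be invertible, have a bottleneck, or come from a joint distribution. The probe's inputs carry no usable information about the upper levels, as (b) shows. What the probe learns about those levels in (a) therefore comes from the predictor.

**How does MAE work?** The probe uses $f$ to fill in pixels one at a time, moving the ratio from $r_1$ to $r_0$. At the start, the image says nothing about the upper levels. At the end, it determines them. An accurate predictor must therefore supply the rules of those levels along the way.

The accuracy $\delta$ needs only polynomially many training examples. The pointwise excess loss $Z$ satisfies $|Z|\le2$ and $\mathbb EZ^2\le8\,\mathbb EZ$. By Bernstein's inequality, empirical risk minimization over a finite class $\mathcal F$ containing the optimal predictor needs $O(\delta^{-1}\log|\mathcal F|)$ examples. For the class given by all choices of tables, this is $n^2v^{O(1)}$.

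**Takeaway:** *Least-squares reconstruction near the critical ratio identifies the entire hierarchy.*

**How does masking influence the learned level?** Parts (a) and (b) use the same tolerance. When $L\gg\log\log v$, that tolerance forces all $L-1$ levels on the critical window, and only $o(L)$ levels away from it. This remains true if training mixes all the lighter and heavier ratios. By (c), the reward for knowing the top level falls from inverse polynomial to $n^{-\Omega(\log v)}$ on either side of the window.

**Takeaway:** *The useful masking ratio is the point at which the latent variables stop being recoverable.*

## 3 Potential Algorithmic Improvements

Token-level training on this model has been predicted, and observed, to need about $vm^{L+1}$ samples [6, 7]. We show that this is not a limit of token-level objectives themselves. In this section only, we use the log loss.

Suppose $g_1,\dots,g_t$ are known, with $0\le t\le L-2$. Consider the leftmost block of height $t+2$, and let $\pi$ be the true law of its $s^2$ symbols at height $t$. The model $Q_\theta$ draws these symbols from $\mathrm{softmax}(\theta)$ and expands them with the known tables. With $y$ and $i$ restricted to the block, put
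$$J_r(\theta)=\sum_i\mathbb E_P\big[\log Q_\theta(x_i\mid y)\ \big|\ i\notin S\big],\qquad \Gamma(I)=\int_I\nabla J_r(0)\,dr .$$

**Theorem 4** (Gradient signal). *In the setting of Theorem 3, $\Gamma([0,1])=\pi-\mathrm{unif}$. With high probability, for all $t\ge C\log\log v$ and all intervals $I$ disjoint from $(r_0,r_1)$,*
$$\big\|\Gamma([r_0,r_1])-(\pi-\mathrm{unif})\big\|_1\le4s^2v^{-ct},\qquad\|\Gamma(I)\|_1\le4s^2v^{-ct}.$$
*One empirical gradient per level, each computed from $n^2v^{2s^2+1}$ examples, suffices to identify heights $1,\dots,L-1$ in time $\mathrm{poly}(n,v)$ with high probability. For $t\ge C\log\log v$, ratios in $[r_0,r_1]$ suffice.*

The exponential dependence on depth is thus $s^{2L}$ instead of $m^L$. The proof is in Appendix D. The theorem suggests sampling a range of ratios when $r^*$ is unknown, and concentrating near $r^*$ once the lowest levels are learned.

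## 4 Related work

### 4.1 Theoretical Understanding of MAE

Liu et al. [8] introduced parameter identifiability from masked prediction, for hidden Markov models. Closest to Theorem 1 is the work of Cai and Shi [9]. They give two-sided bounds on the sensitivity of a masked log loss to mixture weights, and show that large contexts hide those weights. Theorem 1 treats arbitrary pairs of distributions and arbitrary least-squares predictors, and it also captures failure under heavy masking. Other accounts of the masking ratio use linear regression [10], a connection to contrastive learning [11], or parity functions [12]. They do not address the identification of a deep hierarchy.

### 4.2 Hierarchical Latent-variable Models

Kong et al. [13] identify nonlinear hierarchies by matching joint distributions. Korchinski et al. [7] learn the Random Hierarchy Model by clustering latent contexts, with fewer samples than Theorem 4 uses. Our final decoding step is a version of their clustering that uses only supports. Our question is what the *pixel loss* forces a predictor to know.

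Sclocchi et al. found a class transition in this model. They analyzed a simplified noise process by a mean-field approximation [4, 5], and studied masking numerically [5]. Chen and Wang [14] prove critical windows for masked diffusion on random codes.

### 4.3 Tools

Integrating over the masking ratio is the idea behind the area theorem of coding theory, which Kudekar et al. [15] combined with sharp thresholds. The same chain rule underlies masked diffusion [16], whose sampler our probe uses. Without its upper cutoff, (3) is the Derrida–Retaux recursion [17]. We also use the Friedgut–Kalai theorem [18] and a soft-covering argument in the style of [19]. The contraction under heavy masking is related to robust reconstruction on trees [20].

## 5 Conclusion

Least-squares MAE is sensitive to structure whose visibility varies with the mask. In a random hierarchy, this happens for all high levels at one critical ratio, and accurate reconstruction near that ratio identifies every latent level below the root.

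The results have limits. Pixels are discrete, and Theorems 2–4 concern trees with large vocabularies. Full identification uses a narrow window of ratios. At a single ratio we prove Theorem 1, Corollary 1 and Theorem 3(c). We recover the latent variables from the predictor's outputs, and do not claim that a particular hidden layer encodes them linearly.

## A Proofs for Theorem 1 and Corollary 1

**Proof of Theorem 1.** Fix $S$ and $i$. Sums below run over values of $x_{S\setminus i}$ that have positive probability under both laws. Write $P,Q$ for these probabilities, and $\mu,\nu$ for the two conditional laws of $x_i$. Minimizing the quadratic separately for each input gives
$$G_r=\frac rn\sum_i\mathbb E D_i,\qquad D_i=\sum\frac{PQ}{P+Q}\|\mu-\nu\|_2^2 .$$
Put $H=1-\sum_a\sqrt{\mu_a\nu_a}=\frac12\|\sqrt\mu-\sqrt\nu\|_2^2$. Then
$$\Delta_i:=B(S\setminus i)-B(S\cup i)=\sum\sqrt{PQ}\,H\in[0,1],\qquad b'(r)=\sum_i\mathbb E\Delta_i .$$

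Since $\|\mu-\nu\|_2^2\le8H$ and $PQ/(P+Q)\le\sqrt{PQ}/2$, we have $D_i\le4\Delta_i$. In the other direction, $H\le\frac12\|\mu-\nu\|_1\le\frac{\sqrt v}2\|\mu-\nu\|_2$. Cauchy–Schwarz and $\sum(P+Q)\le2$ then give $\Delta_i^2\le vD_i/2$. Finally, $\sum_i\mathbb E\Delta_i^2\ge b'(r)^2/n$. This proves (1).

The Efron–Stein inequality gives
$$\sigma^2\le r(1-r)\sum_i\mathbb E\Delta_i^2\le r(1-r)b'(r).$$
Also,
$$r(1-r)b'(r)=\mathrm{Cov}\big(B(S),n-|S|\big)\le\sigma\sqrt{nr(1-r)}.$$
Substituting both bounds into (1) proves (2). ∎

**Proof of Corollary 1.** (a) If no descendant is visible, then $B=1$. Otherwise $x_S$ is an injective function of a collection of independent noises that includes the altered one, so $B=1-h^2$. The first case has probability $r^N$.

(b) Run (3) with $\beta=s-\kappa$. Then $w\in\{0,1\}$, and $w=0$ exactly when at least $\kappa$ children have $w=0$. By induction, if $w=0$ then the visible pixels below a node determine its value. If $w=1$, their law does not depend on its value.

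Hence $B=1$ if all children of the root have $w=1$, and $B=1-h^2$ if all have $w=0$. Let $\psi(r)=\Pr(\mathrm{Bin}(s,r)>s-\kappa)$, and let $\rho$ be its $(L-1)$-fold iterate at $r$. Writing the variance as half the expected squared difference of two independent copies gives the lower bound in
$$h^4\rho^s(1-\rho)^s\le\sigma^2\le s\min\{\rho,1-\rho\}.$$
The upper bound holds because $B\in[0,1]$ is constant outside an event of at most that probability.

Take $r^*$ from Lemma 1 below. If $r<r^*$, the iterates of $\psi(r)$ tend to $0$, so $\psi(r)\le r^*$. Likewise $\psi(r)\ge r^*$ for $r>r^*$. By continuity, $\psi(r^*)=r^*$.

Moreover, $\psi(r)\le s^2r^2$ and $1-\psi(r)\le s^2(1-r)^2$. So for fixed $r\neq r^*$, we have $\min\{\rho,1-\rho\}\le\exp(-\Omega(2^L))$. Now apply (2). ∎

## B Proof for Theorem 2

Fix an integer $k$ with $k\min\{\alpha,\beta\}>1$. Put $K=s^k$ and $d=mv^{1-s}\le2v^{-\beta}$. Let $p_t$ and $\tau_t$ be the averages of $p_t(a)$ and $\tau_t(a)$ over $a$.

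Masking further pixels enlarges lists and contracts $\ell_1$ distances. It therefore suffices to treat $p_t$ at ratio $r_0$ and $\tau_t$ at ratio $r_1$. We will use that, for every law $M$,
$$\tau_t\le \frac2v\sum_a\|P_t^a-M\|_1 .\tag{4}$$

### B.1 The recursion has one threshold

**Lemma 1.** *The first assertion of Theorem 2 holds for every $0<\beta<s-1$.*

*Proof.* **The endpoints attract.** A node has $w=0$ if at most one of its $K$ descendants $k$ levels below has $w>0$. So $q_t=\Pr(w_t>0)$ satisfies $q_{t+k}\le K^2q_t^2$, and also $q_{t+1}\le sq_t$. Hence $q_t\to0$ as soon as one $q_t$ is at most $1/(2K^2)$. The variable $1-w$ obeys (3) with $\alpha$ in place of $\beta$, so the same holds for $\Pr(w_t<1)$.

For $j\in\{0,1\}$, let $R_j$ be the set of $r$ with $\Pr(w_t=j)\to1$. By monotonicity, $R_0$ and $R_1$ are disjoint intervals containing neighborhoods of $0$ and $1$. It remains to show $\sup R_0=\inf R_1$.

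**The middle fixed point repels.** Let $w^\circ=\beta/(s-1)$, $\zeta=\min\{w^\circ,1-w^\circ\}$, $Y_t=w_t-w^\circ$ and $W_t=\mathbb EY_t^2$. Then $Y_{t+1}$ is a sum $\Sigma$ of $s$ independent copies of $Y_t$, clipped to $[-w^\circ,1-w^\circ]$.

If at most one copy exceeds $\zeta/(8s)$ in absolute value, then $|Y_{t+1}|\ge\frac89|\Sigma|$. The complementary event has probability $O(W_t^2)$ by Markov's inequality. Since $\mathbb E\Sigma^2\ge2W_t$ and $|\Sigma|\le s$,
$$W_{t+1}\ge\tfrac32W_t-O(W_t^2).$$
So there is a constant $\omega>0$ such that $W_t\le\omega$ implies $W_{t+1}\ge W_t$.

If $W_t>\omega$, then for one of the two signs, $Y_t$ has that sign and satisfies $Y_t^2\ge\omega/2$ with probability at least $\omega/4$. Considering the event that all $s$ copies do so gives $W_{t+1}\ge(\omega/2)(\omega/4)^s$.

Since $W_0\ge\zeta^2$, there is a $c_0>0$ with $W_t\ge c_0$ for all $t$ and $r$. Put $\eta=\sqrt{c_0/2}$. Then one of the events $\{Y_t>\eta\}$ and $\{Y_t<-\eta\}$ has probability at least $c_0/4$.

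**Sharpness.** The Friedgut–Kalai theorem [18] states the following. Suppose an increasing event on $N$ independent Bernoulli$(r)$ bits is invariant under a transitive permutation group and has probability above $\epsilon\in(0,1/2)$. Then it has probability above $1-\epsilon$ at every $r'\ge r+C_{\rm FK}\log(1/(2\epsilon))/\log N$, where $C_{\rm FK}$ is absolute.

Suppose $\sup R_0<r<\inf R_1$. Assume $\Pr(Y_t>\eta)\ge c_0/4$ for infinitely many $t$; the other case is symmetric. This event is increasing in the mask and invariant under tree automorphisms, which act transitively on the leaves. So at any $r'\in(r,\inf R_1)$, its probability tends to $1$ along those $t$.

Choose $j$ with $s^j\eta\ge1$. A node has $w=1$ if all its descendants $j$ levels below have $Y>\eta$. Thus, at ratio $r'$, $\Pr(w_{t+j}<1)\to0$ along the subsequence. By the first step $r'\in R_1$, a contradiction. ∎

### B.2 Bounded heights

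**Lemma 2.** *For fixed $t\ge1$ and $r$,*
$$\limsup_{v\to\infty}\mathbb Ep_t\le s\Pr(w_{t-1}>0),\qquad\limsup_{v\to\infty}\mathbb E\tau_t\le2s\Pr(w_{t-1}<1).$$

*Proof.* Fix one of the finitely many masks, and condition all laws on it. Probabilities are over the tables, a uniform top symbol $z$, and the image. Write $X\lesssim v^a$ if $\Pr(X>v^{a+\gamma})\to0$ for every $\gamma>0$. For $X\ge0$, Markov's inequality shows that $\mathbb E[X\mid\mathcal H]\lesssim v^a$ implies $X\lesssim v^a$.

We prove by induction on the height that
$$|\Lambda(y)|\lesssim v^{w},\qquad P_t^z(y)/\bar P_t(y)\lesssim v^{1-w}.\tag{5}$$
At a leaf, both hold with equality.

For the induction step, let $u=g_t(z,\varepsilon)$. This tuple is uniform on $[v]^s$ and independent of $g_{<t}$. Hence the hypothesis applies to each child $j$, with its observation $y_j$, list $\Lambda_j$ and value $w^{(j)}$. Let $\mathcal H=(g_{<t},z,\varepsilon,u,y)$. Given $\mathcal H$, every other entry of $g_t$ is uniform on $[v]^s\setminus\{u\}$.

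A symbol lies in $\Lambda$ exactly when one of its tuples lies in $\prod_j\Lambda_j$. Since $(mv-1)/(v^s-1)\le d$,
$$\mathbb E\big[|\Lambda|-1\mid\mathcal H\big]\le d\Big(\prod_j|\Lambda_j|-1\Big).\tag{6}$$
Together with $|\Lambda|\le v$, this gives the first part of (5).

For the second part, let $M$ be the product of the children's laws $\bar P_{t-1}$, and put
$$\lambda(u',y)=\prod_j\frac{P_{t-1}^{u'_j}(y_j)}{\bar P_{t-1}(y_j)}.$$
The average of $\lambda(u',y)$ over $u'\in[v]^s$ is $1$, and
$$\frac{P_t^a(y)}{M(y)}=\frac1m\sum_{\varepsilon'}\lambda\big(g_t(a,\varepsilon'),y\big).\tag{7}$$
Therefore $\mathbb E[P_t^z(y)/M(y)\mid\mathcal H]\le\lambda(u,y)/m+2$. By induction, $\lambda(u,y)\lesssim v^{\sum_j(1-w^{(j)})}$.

Given the tables, $y\sim\bar P_t$, so $\mathbb E[M(y)/\bar P_t(y)]\le1$. Also $P_t^z/\bar P_t\le v$. Since $1-w$ obeys (3) with $\alpha$ in place of $\beta$, these bounds prove the second part of (5).

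If all children have $w^{(j)}=0$, then (5) and (6) give $|\Lambda|-1\lesssim v^{-\beta}$. So $|\Lambda|=1$ with high probability.

If all children have $w^{(j)}=1$, then $\Pr(\lambda(u,y)>\sqrt m)\to0$. The right side of (7) is a sample mean without replacement. Split $\lambda$ according to whether it exceeds $\sqrt m$. For each $y$, the sample mean of the smaller part has variance at most $\sqrt m/m$. Bounding the larger part by its mean and integrating over $y\sim M$ gives
$$\mathbb E\|P_t^a-M\|_1\le m^{-1/4}+2\Pr\big(\lambda(u,y)>\sqrt m\big)\to0 .$$
Now use (4) and average over masks. On the remaining masks, use $p_t\le1$ and $\tau_t\le2$. ∎

### B.3 Contraction at every height

**Lemma 3.** *There are $c_1,C_1>0$, depending only on $s,\alpha$, such that for large $v$, all $t$, and $\xi\in\{p,\tau\}$,*
$$\mathbb E[\xi_{t+k}\mid g_{\le t}]\le v^{-c_1}\xi_t+C_1\xi_t^2 .$$

*Proof.* Fix $g_{\le t}$. Give a node of height $t+k$ a uniform symbol $z$, and let $u_1,\dots,u_K$ be its descendants at height $t$. Expectations include the tables $g_{t+1},\dots,g_{t+k}$. Their law is invariant under relabeling the alphabet at height $t$.

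**Pairs.** Two siblings agree with probability $1/v$. Given children of two nodes with different symbols agree with probability at most $v^{s-1}/(v^s-1)\le2/v$. Hence $\Pr(u_i=u_j)\le2k/v$ for $i\ne j$. By relabeling invariance, $(u_i,u_j)$ is uniform over distinct pairs when they differ, and uniform over equal pairs when they agree. Since $0\le\xi_t(a)\le2$,
$$\mathbb E\,\xi_t(u_i)\xi_t(u_j)\le2\xi_t^2+4k\xi_t/v .\tag{8}$$

**The case $\xi=p$.** Call $i$ *essential* if the symbols $(u_j)_{j\ne i}$ and the tables do not determine $z$. Apply (6) $k$ times to the tree with leaves $u_1,\dots,u_K$, with only leaf $i$ masked. Fully visible subtrees have singleton lists, so
$$\Pr(i\text{ is essential})\le vd^k=O(v^{1-k\beta}).$$
This event is invariant under relabeling, so $u_i$ is uniform conditional on it.

If the top list is not a singleton, then either two descendants have non-singleton lists, or an essential one does. Given $u$ and the tables, the descendants' lists are independent. Hence
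$$\mathbb Ep_{t+k}\le Kvd^k\,p_t+\sum_{i<j}\mathbb E\,p_t(u_i)p_t(u_j),$$
and (8) finishes this case.

**The case $\xi=\tau$.** Let $D_a=P_t^a-\bar P_t$, so that $\sum_aD_a=0$. Telescoping twice gives
$$\bigotimes_iP_t^{u_i}=\bar P_t^{\otimes K}+\sum_i\bar P_t^{\otimes(i-1)}\otimes D_{u_i}\otimes\bar P_t^{\otimes(K-i)}+R,\qquad\|R\|_1\le\sum_{i<j}\tau_t(u_i)\tau_t(u_j).$$
Let $H_i(z,\cdot)$ be the law of $u_i$ given $z$ and the tables. Averaging $D_{u_i}$ under this law gives $\sum_a(H_i(z,a)-1/v)D_a$. By relabeling invariance, $\mathbb E|H_i(z,a)-1/v|$ does not depend on $a$. So (4) yields
$$\mathbb E\tau_{t+k}\le2\tau_t\sum_i\mathbb E\|H_i(z,\cdot)-\mathrm{unif}\|_1+2\sum_{i<j}\mathbb E\,\tau_t(u_i)\tau_t(u_j).$$

To bound the first sum, run two descents from $z$ toward position $i$, with the same tables and independent noises. Let $\chi_j$ be the probability that they agree after $j$ steps. They next use the same table entry with probability $\chi_j/m$. Distinct entries agree in a given coordinate with probability at most $1/v$. Thus $\chi_{j+1}\le\chi_j/m+1/v$ and $\chi_0=1$. By Cauchy–Schwarz,
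$$\mathbb E\|H_i(z,\cdot)-\mathrm{unif}\|_1\le\sqrt{v\chi_k-1}\le\sqrt{vm^{-k}+2/m}.$$
This is polynomially small in $v$ because $k\alpha>1$. Now apply (8). ∎

### B.4 Completing the proof

Let $\xi$ be $p$ at ratio $r_0$, or $\tau$ at ratio $r_1$. Fix $\eta\in(0,1/e)$. By Lemmas 1 and 2, there is a constant $T$ such that, for large $v$, $\mathbb E\xi_t\le\eta^2$ for $T\le t<T+k$. For one such $t$, put $X_j=\xi_{t+jk}$. Then $X_0\le\eta$ except with probability $\eta$.

Let $\eta_j=\eta^{(3/2)^j}$, and let $j_*$ be the first index with $\eta_{j_*}\le v^{-c_1}$. Then $j_*=O(\log\log v)$, uniformly in $\eta$. For $j<j_*$, Lemma 3 and Markov's inequality give
$$\Pr(X_j\le\eta_j,\ X_{j+1}>\eta_{j+1})\le(1+C_1)\sqrt{\eta_j}.$$
These probabilities sum to $O(\sqrt\eta)$.

Once $X_j\le v^{-c_1}$, the conditional mean of $X_{j+1}$ is at most $v^{-2c_1/3}X_j$. Let $\mathcal A_i$ be the event that $X_{j_*+i'}\le v^{-c_1-c_1i'/3}$ for all $0\le i'\le i$. By induction,
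$$\mathbb E\big[X_{j_*+i+1}\mathbf 1_{\mathcal A_i}\big]\le v^{-c_1-2c_1(i+1)/3}.$$
Hence $\Pr(\mathcal A_i\setminus\mathcal A_{i+1})\le v^{-c_1(i+1)/3}$. These probabilities sum to $o(1)$.

Take a union bound over the $k$ starting heights. With probability $1-O(\sqrt\eta)-o(1)$, for all $t\ge T$,
$$\xi_t\le\min\Big\{\eta,\ v^{-\frac{c_1}{3}\left(\frac{t-T}{k}-1-j_*\right)}\Big\}.$$
Since $\max_a\xi_t(a)\le v\xi_t$, this gives the bounds of Theorem 2 with $c=c_1/(6k)$ and a constant $C$ independent of $\eta$. As $\eta$ is arbitrary, they hold with high probability. ∎

We record one more consequence. For $t<T$, a block is fully visible with probability at least $(1-r_0)^{s^T}$. Hence, with high probability, at ratio $r_0$,
$$1-p_t\ge2/\log v\qquad\text{for all }t\ge0.\tag{9}$$

## C Identifiability proof

### C.1 Typical tables

For $0\le t\le L-2$, call a string in $[v]^{s^2}$ *valid* if $g_{t+2}$ and $g_{t+1}$ can generate it from some symbol.

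**Lemma 4.** *With high probability, the following hold for all such $t$.*

1. *Each valid string occurs below the leftmost node of height $t+2$ with probability at least $v^{-s^2}/4$.*
2. *The set of valid strings determines $g_{t+1}$, up to relabeling its input symbols and reordering their tuples, in time $\mathrm{poly}(v)$.*
3. *At ratio $r_0$, $1-p_t(a)\ge v^{-s}$ for all $a$.*

*Proof.* Let $\mathcal C_t(a)=\{u\in[v]^{s-1}:(a,u)\in\mathrm{Im}\,g_t\}$. Its size is hypergeometric with mean $m$. By the Chernoff bound for sampling without replacement, it is below $m-m^{3/4}$ with probability at most $e^{-\sqrt m/2}$. So with high probability, all these sets for $t\le L$ have at least that size.

(1) Along the leftmost path, the smallest symbol probability is then multiplied by at least $1-m^{-1/4}$ at each level. Since $L\le m^{1/4}$, it stays at least $1/(4v)$. A valid string needs $s+1$ further choices of noise, and $m^{s+1}\le v^{s^2-1}$.

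(2) Condition on $\mathcal C_t(a)$, of size at least $m/2$. The remaining tuples form a uniform subset of those that do not start with $a$. For $a'\ne a$, the probability that $\mathcal C_t(a')=\mathcal C_t(a)$ is therefore at most $(2d)^{m/2}$. By a union bound, these sets are distinct at every level.

Split each valid string into $s$ tuples. The first tuples range over all of $\mathrm{Im}\,g_{t+1}$. The possible continuations of $g_{t+1}(a,\varepsilon)$ are exactly the expansions of the elements of $\mathcal C_{t+2}(a)$. Since $g_{t+1}$ is injective, two tuples have the same continuations exactly when they have the same parent. Grouping tuples by their continuations recovers the table.

(3) For $t=0$, the probability is $1-r_0$. Now suppose (9) holds at height $t$. Then at least a fraction $1/\log v$ of the symbols satisfy $1-p_t(a)\ge1/\log v$; call them good. Given $g_{\le t}$, a symbol at height $t+1$ has no tuple consisting of good symbols with probability at most $\exp(-m/(\log v)^s)$. By a union bound, every symbol at every height has such a tuple. Singleton lists at all children give a singleton list at the parent, so
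$$1-p_{t+1}(a)\ge m^{-1}(\log v)^{-s}\ge v^{-s}.\qquad∎$$

### C.2 Proof of Theorem 3(a)

Fix tables satisfying Lemma 4.

**Crossing the window.** Given an input masked at ratio $r_1$, draw an independent uniform $U_i\in[0,r_1]$ for each masked pixel. Visit the pixels with $U_i>r_0$ in decreasing order of $U_i$. Fill pixel $i$ by sampling from $f_i(y)$, where $y$ is the current masked image.

If the true conditional laws are used in place of $f$, the result has law $P_{r_0}$. Indeed, that ideal process can be realized by drawing $x\sim P$, drawing independent uniform $U_i\in[0,1]$, and showing the pixels with $U_i>r$ as $r$ decreases. Given $U_i=r$, the other pixels are masked independently at ratio $r$ when pixel $i$ is revealed.

Couple the two processes maximally at each step. The probability that they ever differ is at most the expected sum of the one-step total variation distances along the ideal process. By Cauchy–Schwarz, this sum is
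$$\int_{r_0}^{r_1}\frac1{2r}\,\mathbb E\sum_{i\notin S}\big\|f_i(y)-P(x_i=\cdot\mid x_S)\big\|_1\,dr\ \le\ \frac{n\sqrt v}2\int_{r_0}^{r_1}\sqrt{\frac{\mathcal E_r^P(f)}{r}}\,dr\ \le\ \frac n2\sqrt{\frac{v\delta}{r_0}} .$$
Over all $v^A$ inputs, the total error is $O(v^{-1/2})$. We may therefore assume that the probe holds $v^A$ independent samples from $P_{r_0}$.

**Reading the tables.** Suppose $g_1,\dots,g_t$ are known up to relabeling, starting from $t=0$. In each sample, compute from the bottom up the lists of the $s^2$ nodes of height $t$ below the leftmost node of height $t+2$. If all are singletons, record the resulting string.

Every recorded string is valid. By Lemma 4, each valid string is recorded from one sample with probability at least $v^{-s^2-s^3}/4$. So all valid strings at all heights are recorded, except with probability $Lv^{s^2}e^{-v/4}$. This event is defined through the true tables, so reusing the samples across heights is harmless.

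Part 2 of Lemma 4 now gives $g_{t+1}$. By induction, we obtain $g_1,\dots,g_{L-1}$ up to relabeling. Inverting these tables identifies every height. All steps take time $\mathrm{poly}(n,v)$. ∎

### C.3 Proof of Theorem 3(b)

Let $P^{(\ell)}$ be the law obtained by drawing the symbols at height $\ell$ independently and uniformly, and expanding them with $g_\ell,\dots,g_1$. Let $f^\ell$ be its optimal predictor. Work on the event of Theorem 2. The choice of $\ell_0$ gives $n^2\le v^{c\ell/4}$, and hence $v^{-c\ell/2}\le\delta$ for large $v$.

**Light masking.** Let $r\le r_0$. Suppose the ancestor of pixel $i$ at height $\ell$ has a singleton list. Under both $P$ and $P^{(\ell)}$, the conditional law of $x_i$ is then its law given that symbol and the visible pixels of its block. The two optimal predictions agree in this case, so $\mathcal E_r^P(f^\ell)\le2v^{-c\ell}$.

**Heavy masking.** The law $P_{r_1}$ is a mixture of products of the laws $P_\ell^a$, while $P^{(\ell)}_{r_1}$ is a product of copies of $\bar P_\ell$. Therefore
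$$\mathrm{TV}\big(P_{r_1},P^{(\ell)}_{r_1}\big)\le\tfrac12nv^{-c\ell}.\tag{10}$$

The pair $(x_i,y)$ given that $i$ is masked is equivalent to a masked image given that $i$ is visible. At ratio $r_1$, its two laws are thus within total variation $\rho=nv^{-c\ell}/(2(1-r_1))$. Masking more of the other pixels cannot increase this distance, so the bound holds for all $r\ge r_1$.

The loss on one pixel lies in $[0,2]$. Exchanging the two laws therefore changes any predictor's expected loss by at most $2\rho$. Since $f^\ell$ is optimal for $P^{(\ell)}$, we get $\mathcal E_r^P(f^\ell)\le4\rho\le v^{-c\ell/2}$.

**No probe succeeds.** By (10), replacing the probe's inputs with samples from $P^{(\ell)}_{r_1}$ changes its success probability by at most $v^Anv^{-c\ell}+o(1)=o(1)$. After this replacement, its output is independent of $g_t$ given $g_{<t}$, for each $t>\ell$.

Condition on $g_{<t}$ and the output. For each tuple in $[v]^s$, fix one block that it generates. The output assigns some label in $[v]$ to at most $v^{s-1}$ of these $v^s$ blocks. Success requires all $m$ tuples of some symbol to receive that label. This has probability at most $v\cdot v^{-m}=o(1)$. ∎

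### C.4 Proof of Theorem 3(c)

Fix $g_{<L}$ satisfying the bounds of Theorem 2 at height $L-1$. The loss bound in Section C.3 then holds for $f^{L-1}$ and every $g_L$. This gives the upper bound on $V$.

For the lower bound, let $P,Q$ have independent top tables $g_L,g_L'$. Note that $b(r)$ is the affinity of $P_r$ and $Q_r$. By (10), $b(r_1)=1-o(1)$.

At ratio $r_0$, let $\mathcal A$ be the event that the root's children have singleton lists which form a tuple in $\mathrm{Im}\,g_L$. Then $P_{r_0}(\mathcal A^c)=o(1)$ and $\mathbb E\,Q_{r_0}(\mathcal A)\le d=o(1)$. By Cauchy–Schwarz,
$$\mathbb E\,b(r_0)\le\mathbb E\Big[\sqrt{Q_{r_0}(\mathcal A)}+\sqrt{P_{r_0}(\mathcal A^c)}\Big]=o(1).$$

The function $\mathbb E\,b$ is a polynomial in $r$. By the mean value theorem, $\mathbb E\,b'(r)\ge3/4$ for some $r\in[r_0,r_1]$. At this ratio, (1) and Jensen's inequality give
$$2V(r)\ge\mathbb E\,G_r(P,Q)\ge\frac{r_0}{vn^2}.$$
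Finally, $v^{-c(L-1)/2}\le\delta<r_0/(2vn^2)$ for large $v$, which locates the maximizers. ∎

## D Proof for Theorem 4

Let $u$ be the string of $s^2$ symbols at height $t$, and put $F(r)=\mathbb E_P\,Q_0(u=\cdot\mid y)$. At $\theta=0$, we have $\nabla\log Q_\theta(y)=Q_0(u=\cdot\mid y)-\mathrm{unif}$. Hence
$$\nabla J_r(0)=\sum_i\mathbb E_P\big[Q_0(u=\cdot\mid x_{S\cup i})-Q_0(u=\cdot\mid x_{S\setminus i})\big]=-F'(r).\tag{11}$$
So $\Gamma([r',r''])=F(r')-F(r'')$. The first claim follows from $F(0)=\pi$ and $F(1)=\mathrm{unif}$.

Let $t\ge C\log\log v$, and work on the event of Theorem 2. If all $s^2$ lists are singletons, the posterior is the point mass at the true string. So $\|F(r)-\pi\|_1\le2s^2v^{-ct}$ for $r\le r_0$.

For $r\ge r_1$, the laws of $y$ under $P$ and $Q_0$ are within $s^2v^{-ct}$ in $\ell_1$. Under $Q_0$, the mean posterior is uniform. So $\|F(r)-\mathrm{unif}\|_1\le s^2v^{-ct}$. Both displayed bounds follow.

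To estimate $\Gamma(I)$, draw an image, a uniform $r\in I$, a mask, and a uniform pixel $i$ of the block. Multiply the corresponding term of (11) by $|I|s^{t+2}$. This estimator is unbiased, and each coordinate is at most $n$ in absolute value. By Hoeffding's inequality, $n^2v^{2s^2+1}$ fresh examples per level give error at most $v^{-s^2}/20$ in every coordinate at every level, with high probability.

Take $I=[0,1]$, or $I=[r_0,r_1]$ when $t\ge C\log\log v$. The bias relative to $\pi-\mathrm{unif}$ is $o(v^{-s^2})$. By Lemma 4, $\pi$ is at least $v^{-s^2}/4$ on valid strings, and it vanishes elsewhere. Adding $\mathrm{unif}$ to the estimate and thresholding at $v^{-s^2}/8$ therefore recovers the valid strings. Part 2 of Lemma 4 gives $g_{t+1}$, and induction on $t$ completes the proof. ∎
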